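# A Memory Hierarchy for Topological Empirical Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a topological empirical problem, each input entails all the earlier ones. Nevertheless, for each finite $k$ and each infinite cardinal $\mu$, some yes/no question on a first countable, zero-dimensional Hausdorff space can be answered in the limit by storing $k+1$ past inputs, but not by storing $k$, even with the help of $\mu$ internal states. On the other hand, every solvable problem on a first countable space can be solved with a clock and a storage allowance that grows to infinity arbitrarily slowly.

## 1 Empirical Problems and Memory

### 1.1 Problems and Streams

The setting is that of Kelly (2007, section 8). A **problem** is a triple $(K,\Omega,\Theta)$, where $\Omega$ is a topology on a set $K$ of **worlds** and $\Theta$ partitions $K$ into **answers**. Write $H_w$ for the answer containing $w$.

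A **stream** for $w$ is a sequence $U_0\supseteq U_1\supseteq\cdots$ of open neighborhoods of $w$ such that each neighborhood of $w$ includes some $U_n$. (Kelly leaves it tacit that the inputs contain $w$.) All problems below are assumed to be **presentable**, meaning that each world has a stream. Equivalently, the space is first countable.

A **finite input sequence** $e$ is a finite, descending sequence of nonempty open sets. Its **content** $c(e)$ is its last entry, or $K$ if $e$ is empty. For each $w\in c(e)$, one can extend $e$ to a stream for $w$. Throughout, $\le$ between sequences means "is an initial segment of" and $*$ denotes concatenation.

A **strategy** $M$ maps finite input sequences to $\Theta^+=\Theta\cup\{?\}$. It is a **solution** if and only if it converges to $H_w$ on each stream for each world $w$. It is a solution **from $e$ onward** if and only if it does so on the streams that extend $e$. It is **content-driven** if and only if $M(e)$ depends only on $c(e)$.

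### 1.2 Machines

Let $J$ be a set of inputs and let $k\le\omega$. A **$k$-register machine** on $J$ consists of a set $Q$ of **states**, an initial state, and a function:

$$\Phi:Q\times(J\cup\{\text{blank}\})^k\times J\to Q\times\mathcal P(k)\times\Theta^+.$$

The registers start out blank. At each step, $\Phi$ is applied to the state, the register contents, and the current input. If its value is $(q,F,H)$, the machine enters state $q$, overwrites the registers in $F$ with the current input, and conjectures $H$. No computability or definability is required of $\Phi$. Unless otherwise stated, $J=\Omega$.

A content-driven solution amounts to a solution by a machine with one state and no registers. Note also that a machine may be **restarted**. Its behavior after any finite sequence of inputs is that of a machine with the same states and the same number of registers: take the state reached as initial, and read each blank register as if it still held its old content.

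### 1.3 The Question

Kelly (2007, section 8.2) suggests that nothing is lost by using only content-driven strategies, since nature may deliver the evidence on any schedule. A past input says nothing about the world that the current input does not already entail. It records only a stage through which the inquiry happened to pass. How many such stages must a solution remember?

The answer is that any finite number may be required, for a problem with only two answers (theorem 1). No finite number serves for all solvable problems, but any unboundedly growing allowance does (theorem 2). Both results are proved in ZFC.

Earlier work in topological learning theory does not encounter the question. For countably based spaces, Baltag, Gierasimczuk and Smets (2016) prove that each solvable problem is solved by conditioning a fixed plausibility order on the total evidence, and Genin and Kelly (2017) define methods directly on information states. The examples below have no countable base, as proposition 2 shows they must not.

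Registers are borrowed from the theory of bounded example memory, where hierarchies are known (Lange and Zeugmann 1996; Case, Jain, Lange and Zeugmann 1999; see Kleinberg, Mehrotra, Saberi and Velegkas 2026 for language generation). There, an input is a single example, so forgetting it means losing evidence. Here the entire evidence is supplied afresh at each step.

Nested inputs do occur in the Banach–Mazur game, in which the opponent's last two moves can be worth more than the last one (Debs 1985). Telgársky conjectured that the last $k+1$ moves can always be worth more than the last $k$, but that hierarchy consistently collapses at two for $T_3$ spaces (Brian, Dow, Milovich and Yengulalp 2019). Theorem 1 concerns a different game and does not settle that conjecture. Its lower bound allows the learner to choose which inputs to keep, and for how long.

## 2 Content-driven Solutions

### 2.1 Weak Separation

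Say that a problem is **weakly separated** if and only if one can assign an open neighborhood $U_w$ to each world $w$ so that:

$$w\in U_{w'}\text{ and }w'\in U_w\quad\text{imply}\quad H_w=H_{w'}.$$

When the answers are singletons, this is Tkachenko's (1978) notion of a weakly separated space.

**Proposition 1 (content-driven solvability)** *A problem has a content-driven solution if and only if it is weakly separated.*

**Proof of proposition 1.** Let $N$ be a content-driven solution, viewed as a function of open sets. Each $w$ has an open neighborhood $U_w$ such that $N(U)=H_w$ whenever $w\in U\subseteq U_w$. For otherwise there is a stream for $w$ on which $N$ never produces $H_w$. If $w\in U_{w'}$ and $w'\in U_w$, then $H_w=N(U_w\cap U_{w'})=H_{w'}$.

Conversely, given a weak separation, put $N(U)=H_w$ if $w\in U\subseteq U_w$, and put $N(U)={?}$ if there is no such $w$. Then $N$ is well defined and solves the problem. ■

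### 2.2 Two Sufficient Conditions

Kelly's suggestion is correct in the familiar cases. The first proof uses the locking sequences of Blum and Blum (1975).

**Proposition 2 (countably based or metrizable spaces)** *Each solvable problem on a second countable or metrizable space has a content-driven solution.*

**Proof of proposition 2.** There is a base $\mathcal B=\bigcup_n\mathcal B_n$, with $\mathcal B_n\subseteq\mathcal B_{n+1}$, such that each world lies in only finitely many members of each $\mathcal B_n$. In the metrizable case, use a $\sigma$-locally finite base. Consider only input sequences with entries in $\mathcal B$.

Let $M$ be a solution. Say that $e$ **locks** $w$ if and only if $w\in c(e)$ and $M(e')=M(e)$ for each $e'\ge e$ with $w\in c(e')$. In that case $M(e)=H_w$. Each $w$ is locked by some $e_w$. For otherwise one could alternate changes of conjecture with steps down a neighborhood base to obtain a stream for $w$ on which $M$ diverges.

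Let $S_n$ be the set of input sequences of length at most $n$ with entries in $\mathcal B_n$. Choose $n(w)$ so that $e_w\in S_{n(w)}$. Only finitely many $e\in S_{n(w)}$ satisfy $w\in c(e)$. For each of them that fails to lock $w$, choose an $e'$ witnessing the failure. Let $U_w$ be the intersection of $c(e_w)$ with the contents of these witnesses.

Suppose that $w\in U_{w'}$, that $w'\in U_w$, and that $n(w')\le n(w)$. Then $e_{w'}\in S_{n(w)}$ and $w\in c(e_{w'})$. If $e_{w'}$ failed to lock $w$, the chosen witness would show that it also fails to lock $w'$. Hence $H_w=M(e_{w'})=H_{w'}$. Apply proposition 1. ■

A strategy **retracts** when it replaces an answer with a different answer or with ?. Let $\rho_M(w)$ be the supremum, over streams for $w$, of the number of retractions by $M$. The next argument adapts the ranking by retractions in Kelly (2007, proposition 7).

**Proposition 3 (bounded retractions)** *Let $M$ be a solution such that $\rho_M(w)$ is finite for each $w$. Then there is a content-driven solution $N$ such that $\rho_N(w)\le\rho_M(w)$ for each $w$.*

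**Proof of proposition 3.** Put $N(U)=H$ if all the worlds that minimize $\rho_M$ over $U$ lie in $H$, and put $N(U)={?}$ if there is no such $H$.

Let $\rho_M(w)=n$. Choose $e$ such that $w\in c(e)$, $M(e)=H_w$, and $M$ retracts $n$ times along $e$. Each $w'\in c(e)$ has $\rho_M(w')\ge n$. If equality holds, then $M$ cannot retract after $e$ on a stream for $w'$, so $H_{w'}=H_w$. Thus $N(U)=H_w$ whenever $w\in U\subseteq c(e)$, so $N$ is a solution.

Along a stream for $w$, the minimum of $\rho_M$ over the current input is nondecreasing and at most $n$. While it stays constant, the set of minimizers can only shrink, so $N$ does not retract. ■

If the problem induced on streams has a simplicity concept in Kelly's sense, then each answer has a finite complexity $n$, and his normal Ockham solution retracts at most $n$ times when that answer is true (Kelly 2007, propositions 3, 14, 15 and 17). So proposition 3 applies to all such problems.

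### 2.3 A First Counterexample

The **double arrow** space has points $t^-$ for $0<t\le1$ and $t^+$ for $0\le t<1$. A basic neighborhood of $t^+$ consists of $t^+$ and all points over an interval $(t,t+\varepsilon)$. A basic neighborhood of $t^-$ consists of $t^-$ and all points over $(t-\varepsilon,t)$. The space is compact, Hausdorff and first countable. Let the question be whether the sign is $+$ or $-$.

**Proposition 4 (the past can matter)** *The sign problem is solved by a machine with one state and one register, but it has no content-driven solution.*

**Proof of proposition 4.** For an open set, consider the infimum and supremum of the underlying reals. The machine compares these numbers for the input and for the register. It says $+$ if only the supremum differs, says $-$ if only the infimum differs, and otherwise says ?. It overwrites the register if both differ or if the register is blank.

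On a stream for $t^+$, the infimum is eventually $t$, so the register is overwritten finitely often. The supremum tends to $t$ without reaching it, so it eventually differs from the stored supremum. From then on the machine says $+$. The case of $t^-$ is symmetric.

Now let a neighborhood be assigned to each point. For each $t\in(0,1)$, choose $n(t)$ so that the neighborhoods assigned to $t^+$ and $t^-$ include the basic ones with $\varepsilon=1/n(t)$. There are $t<u$ with $n(t)=n(u)$ and $u-t<1/n(t)$. Then each of $t^+,u^-$ lies in the other's neighborhood. Apply proposition 1. ■

To force the use of several registers, one needs evidence whose significance is apparent from a pair of inputs but is hidden from each input alone.

## 3 Signals

### 3.1 Records, Keys, and Messages

Let $\kappa$ be an uncountable regular cardinal, whose elements are called **letters**. Let $A$ be a nonempty set with $|A|\le\kappa$. Fix a map $\ell:\kappa\to A$ that takes each value at unboundedly many letters.

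A **word** is a sequence of letters of ordinal length less than $\kappa$. A **record** is a word in which no letter occurs infinitely often. There are at most $2^\kappa$ records. For words $t<t'$, let $\operatorname{low}(t,t')$ be the least letter occurring in the part of $t'$ that follows $t$.

A word $x$ is a **signal** if and only if:

1. $x$ is the union of a strictly increasing $\omega$-sequence of records;
2. there is a letter $\gamma$ such that $\operatorname{low}(t,x)=\gamma$ for all sufficiently long $t<x$.

Call $\gamma$ the **key** of $x$ and call $\operatorname{msg}(x)=\ell(\gamma)$ its **message**. Thus the key occurs cofinally, and smaller letters eventually cease. Attending to the least recurring letter is a device familiar from parity games (e.g., Grädel and Walukiewicz 2006).

For each record $t$ and letter $\gamma$, the word $t*(\gamma,\gamma,\ldots)$ is a signal with key $\gamma$. Hence each record extends to at least two signals with any given message.

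Let $G(\kappa,A)$ be the space of signals, with basic open sets $\{x:t<x\}$ for records $t$.

**Proposition 5 (signal space)** *$G(\kappa,A)$ is first countable, zero-dimensional, and Hausdorff. Any two distinct signals disagree at some position.*

**Proof of proposition 5.** Each proper initial segment of a signal is a record. The key occurs infinitely often, so no signal is an initial segment of a record or of a different signal. Hence distinct signals disagree at some position, and a signal that does not extend a record $t$ disagrees with $t$ at some position. So the space is Hausdorff and the basic open sets are closed. Condition 1 supplies a countable neighborhood base. ■

### 3.2 Reading a Signal

For records $t<t'$, define:

$$\operatorname{read}(t,t')=\ell(\operatorname{low}(t,t')).$$

For other pairs, $\operatorname{read}$ is undefined.

**Proposition 6 (reading)** *Let $t_0\le t_1\le\cdots$ be records whose union is a signal $x$.*

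1. *For each $t<x$, the value $\operatorname{read}(t,t_n)$ is eventually defined and constant.*
2. *There are a **threshold** $i_0$ and infinitely many **flash times** $n$ such that $\operatorname{read}(t_i,t_{n'})=\operatorname{msg}(x)$ whenever $i_0\le i<n\le n'$.*

**Proof of proposition 6.** (1) Once defined, $\operatorname{low}(t,t_n)$ is a nonincreasing sequence of ordinals. (2) Choose $i_0$ so that no letter below the key occurs after $t_{i_0}$. Let the flash times be those $n$ for which the key occurs in the part of $t_n$ that follows $t_{n-1}$. ■

### 3.3 Concealing a Signal

For a record $t$, let $\iota(t)$ be the least letter greater than all the letters of $t$. Let $t^{+n}$ be $t$ followed by $n$ copies of $\iota(t)$. Think of this as **idling** for $n$ steps.

The next proposition says that no classification of single records into fewer than $\kappa$ classes need reveal anything about the message, even if the signal is made to idle on demand. The diagonal argument is in the style of Kurepa's (1956) argument about trees of well-ordered sets.

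**Proposition 7 (concealment)** *Let $\chi$ be a function on the records that takes fewer than $\kappa$ values, and let $t^*$ be a record. There are records $t(a,p)$, for $a\in A$ and $p\in\omega^{<\omega}$, such that $t(a,())=t^*$ and:*

1. *$t(a,p)^{+n}<t(a,p*n)$ for each $n$;*
2. *for each $f\in\omega^\omega$, the union $\bigcup_m t(a,f|m)$ is a signal with message $a$;*
3. *$\chi(t(a,p))$ does not depend on $a$.*

**Proof of proposition 7.** For records, write $t\le_\gamma t'$ if $t\le t'$ and all the letters following $t$ in $t'$ are at least $\gamma$. Say that a value $i$ of $\chi$ is **available for $a$ at $t$** if and only if there is a letter $\gamma$, called a witness, such that $\ell(\gamma)=a$ and:

$$(\forall t'\ge_\gamma t)(\exists t''\ge_\gamma t')\ \chi(t'')=i.$$

*Claim.* For each record $s$ there is a single value $i$ such that, for every $a$, $i$ is available for $a$ at some extension of $s$.

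Suppose not. List the values of $\chi$ as $(i_\xi:\xi<\nu)$, where $\nu<\kappa$. Choose $a_\xi$ so that $i_\xi$ is available for $a_\xi$ at no extension of $s$. Construct a chain of records $(s_\xi:\xi\le\nu)$, starting with $s_0=s$.

Given $s_\xi$, choose $\gamma_\xi$ with $\ell(\gamma_\xi)=a_\xi$, greater than all the letters of $s_\xi$ and all the earlier $\gamma_\eta$. Since $\gamma_\xi$ is not a witness at $s_\xi$, there is $s_{\xi+1}\ge_{\gamma_\xi}s_\xi$ such that:

$$t\ge_{\gamma_\xi}s_{\xi+1}\quad\text{implies}\quad\chi(t)\ne i_\xi.$$

At limits, take unions. Such a union has length less than $\kappa$, by regularity. It is a record because each step uses only letters that have not occurred before. Now $s_\nu\ge_{\gamma_\xi}s_{\xi+1}$ for each $\xi<\nu$. So $\chi(s_\nu)$ differs from every value of $\chi$. This proves the claim.

For each $n$, apply the claim to $(t^*)^{+n}$ to obtain a value $i_n$. Fix $n$ and $a$, and let $i_n$ be available for $a$ at $s\ge(t^*)^{+n}$, with witness $\gamma$. Choose $t(a,(n))\ge_\gamma s*\gamma$ with value $i_n$.

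Suppose that $p$ begins with $n$, and that $t=t(a,p)\ge_\gamma s*\gamma$ has been defined. Since $\gamma$ occurs in $t$, one has $\iota(t)>\gamma$. So $t^{+m}*\gamma\ge_\gamma s$ for each $m$. Choose $t(a,p*m)\ge_\gamma t^{+m}*\gamma$ with value $i_n$.

Properties 1 and 3 are immediate. In each union as in property 2, the letter $\gamma$ occurs cofinally and no smaller letter follows $s$. So the key is $\gamma$ and the message is $a$. ■

## 4 Layered Problems

### 4.1 The Construction

Whether a binary sequence $r$ is eventually zero cannot be determined in the limit from its initial segments. The problems below make it determinable by adding $k+1$ layers of advice, at least one of which names $r$. Layer 0 uses one signal. Each further layer splits its advice between two signals, one carrying a function and the other its argument. The learner must hold one half while waiting for the other, and cannot neglect the lower layers in the meantime.

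Fix an infinite cardinal $\mu$. Define, by recursion on $k$, a finite product $Y_k$ of signal spaces and sequence spaces. Sequence spaces carry the product topology over a discrete alphabet. A **report** for $Y_k$ specifies a record in each signal coordinate and a finite sequence in each sequence coordinate. Let $D_k$ be the set of reports, ordered coordinatewise by extension.

Put:

$$Y_0=2^\omega\times G\big((2^\mu)^+,2^\omega\big),$$

with coordinates $(r,y_0)$. For $k\ge1$, choose a strong limit cardinal $\lambda_k$ of cofinality $\omega$ that exceeds $\mu$ and $|D_{k-1}|$. Define:

$$\begin{aligned}
A_k&=(\lambda_k\setminus\{0\})^\omega;\\
B_k&=\text{the set of all functions from }A_k\text{ to }2^\omega;\\
\kappa_k&=(2^{|B_k|})^+;\\
\kappa'_k&=(2^{2^{\kappa_k}})^+;\\
Y_k&=Y_{k-1}\times G(\kappa_k,A_k)\times G(\kappa'_k,B_k)\times\lambda_k^\omega.
\end{aligned}$$

Call the three new coordinates $(x_k,y_k,z_k)$. A subset of $\lambda_k$ is determined by its intersections with a cofinal $\omega$-sequence of ordinals, and there are fewer than $\lambda_k$ possibilities for each intersection. Hence:

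$$|A_k|=\lambda_k^{\aleph_0}=2^{\lambda_k}.$$

For a finite or infinite sequence $z$, let $z^\circ$ result from deleting its zeros. At a point of $Y_k$, say that layer 0 is **truthful** if and only if $\operatorname{msg}(y_0)=r$. Say that layer $j\ge1$ is **truthful** if and only if the messages $a=\operatorname{msg}(x_j)$ and $b=\operatorname{msg}(y_j)$ satisfy:

$$z_j^\circ=a\quad\text{and}\quad b(a)=r.$$

Let $K_k$ be the subspace of points of $Y_k$ at which at least one layer is truthful. Problem $\mathcal P_k$ has worlds $K_k$ and asks whether $r$ is eventually zero. By proposition 5, its space is first countable, zero-dimensional, and Hausdorff.

### 4.2 Reports and Open Sets

For $E\in D_k$, let $[E]$ be the set of worlds in $K_k$ that extend $E$. These sets form a base. An **approach** to a point of $Y_k$ is a nondecreasing $\omega$-sequence of reports whose coordinatewise union is that point. For a nonempty open $U\subseteq K_k$, let $\operatorname{stem}(U)$ give, in each coordinate, the longest initial segment common to all members of $U$.

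**Proposition 8 (translation)**

1. *Each $[E]$ contains worlds with either answer.*
2. *If $(E_n)$ approaches $w\in K_k$, then $([E_n])$ is a stream for $w$.*
3. *The stem of a nonempty open set is a report. If $(U_n)$ is a stream for $w$, then $(\operatorname{stem}(U_n))$ approaches $w$.*

**Proof of proposition 8.** Extend all coordinates of $E$ other than $y_0$ arbitrarily. One can then extend the $y_0$ coordinate, in at least two ways, so as to make layer 0 truthful. This proves (1).

It also shows that each nonempty open set has at least two values in each coordinate. These disagree at some position, so the stem is a report. Stems increase as open sets shrink, and $U\subseteq[E]$ implies $E\le\operatorname{stem}(U)$. This proves (3).

For (2), each report extended by $w$ lies below some $E_n$. ■

### 4.3 Upper Memory Bound

**Proposition 9 (upper bound)** *$\mathcal P_k$ is solved by a machine with one state and $k+1$ registers.*

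**Proof of proposition 9.** The machine uses only the stems of its input and of its register contents, and treats a blank as the empty report. By proposition 8, one may therefore regard its inputs as an approach to a world.

Let $R_0,\ldots,R_k$ be the register contents and let $E$ be the current input. Write $E(x_j)$ for the $x_j$ coordinate of $E$, and similarly for other coordinates and reports. The machine computes:

$$\begin{aligned}
a_j&=\operatorname{read}(R_j(x_j),E(x_j))&&(1\le j\le k);\\
b_j&=\operatorname{read}(R_0(y_j),E(y_j))&&(0\le j\le k).
\end{aligned}$$

Say that $a_j$ **fits** if it is defined and extends $E(z_j)^\circ$. The **forecast** of layer 0 is $b_0$, if defined. The forecast of layer $j\ge1$ is $b_j(a_j)$, provided that $b_j$ is defined, $a_j$ fits, and $R_j\le R_0$. A layer is **live** if it has a forecast that extends $E(r)$. The rules are:

1. overwrite $R_j$, for $j\ge1$, if and only if $a_j$ does not fit;
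2. overwrite $R_0$ if and only if no layer is live;
3. answer according to whether the forecast of the least live layer is eventually zero, and say ? if no layer is live.

Fix an approach to a world, and let $j$ be a truthful layer of that world.

*If $j\ge1$, then $R_j$ stabilizes and $a_j$ converges to $\operatorname{msg}(x_j)$.* Suppose that $R_j$ is overwritten at some time after the threshold for $x_j$. At the next flash time, $a_j=\operatorname{msg}(x_j)$. This value always fits, so by proposition 6.2 it persists and $R_j$ is never overwritten again. Thus $R_j$ is overwritten finitely often in any case. By proposition 6.1, $a_j$ stabilizes. Its final value fits forever, so it equals the infinite sequence $z_j^\circ=\operatorname{msg}(x_j)$.

*Register $R_0$ is overwritten finitely often.* Suppose that it is overwritten after the threshold for $y_j$ and, if $j\ge1$, after $R_j$ and $a_j$ have stabilized. From then on $R_j\le R_0$. At the next flash time for $y_j$, one has $b_j=\operatorname{msg}(y_j)$, so layer $j$ forecasts $r$. By proposition 6.2, it continues to do so, and $R_0$ is never overwritten again.

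*The conjectures converge correctly.* Since $R_0$ stabilizes, so does each $b_i$. Consider a layer $i\ge1$. If $R_i$ is overwritten infinitely often, then the length of $R_i(r)$ tends to infinity. So eventually $R_i\not\le R_0$, and the layer makes no more forecasts. Otherwise $a_i$ stabilizes.

Thus each layer eventually has at most one possible forecast, and ceases to be live if that forecast differs from $r$. Since $R_0$ is overwritten finitely often, some layer is live at each sufficiently late time. So the machine converges to the true answer. ■

### 4.4 Lower Memory Bound

Say that a machine on $D_k$ **succeeds above** a report $E^*$ if and only if it converges to the true answer on each approach to a world of $K_k$ all of whose terms extend $E^*$. Let $L(k)$ be the statement:

> No $k$-register machine on $D_k$ with at most $\mu$ states succeeds above any report.

**Proposition 10 (base case)** *$L(0)$ holds.*

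**Proof of proposition 10.** Suppose that a machine with no registers and at most $\mu$ states succeeds above $(s^*,u^*)$. For a record $u$, let $\chi(u)$ be the function $(q,s)\mapsto\Phi(q,(s,u))$. There are at most $2^\mu$ such functions. So proposition 7 provides records $u(r,p)$ with root $u^*$. For each $r$ extending $s^*$, the reports

$$\big(r|(|s^*|+n),\ u(r,0^n)\big),\qquad n<\omega,$$

approach a world with first coordinate $r$.

Since $\chi(u(r,0^n))$ does not depend on $r$, the state and conjecture at step $n$ depend only on $r|(|s^*|+n)$. So there is a method that determines in the limit, from initial segments alone, whether an extension of $s^*$ is eventually zero. Feed it zeros until it says yes, then ones until it says no, and repeat. It diverges on the resulting sequence, which is a contradiction. ■

For the inductive step, fix $k\ge1$ and drop the subscript $k$ from $\lambda,A,B,\kappa,\kappa'$. Write a report as $(d,t,u,\sigma)$, where $d\in D_{k-1}$ and $t,u,\sigma$ are its $x_k,y_k,z_k$ coordinates. Define:

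$$V=D_{k-1}\times\lambda^{<\omega}\times\omega\times\omega,$$

so that $|V|=\lambda$. For $v=(d,\sigma,m,n)\in V$, put:

$$\langle v,t,u\rangle=(d,t^{+m},u^{+n},\sigma).$$

An **idle continuation** from $(v,t,u)$ is a finite or infinite sequence of reports $\langle v_i,t,u\rangle$, for $i=1,2,\ldots$, where:

$$v_i=(d_i,\ \sigma*0^i,\ m+i,\ n+i)\quad\text{and}\quad d\le d_1\le d_2\le\cdots.$$

In other words, layer $k$ idles while the lower layers proceed freely.

**Proposition 11 (forced forgetting)** *Assume $L(k-1)$. Suppose that a $k$-register machine with at most $\mu$ states succeeds above $E^*$, and has read a finite, nondecreasing sequence of reports above $E^*$ that ends with $\langle v,t,u\rangle$. Then there is a finite idle continuation from $(v,t,u)$ during which it overwrites every register and conjectures both answers.*

**Proof of proposition 11.** Idle continuations can be concatenated, so it suffices to achieve each of the $k+2$ goals separately. Let $v=(d,\sigma,m,n)$.

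Consider an infinite idle continuation in which $(d_i)$ approaches a world $w\in K_{k-1}$. The full input sequence approaches a point of $Y_k$ whose last two signals have keys $\iota(t)$ and $\iota(u)$. A truthful layer of $w$ is still truthful there. So that point is a world with the same answer as $w$, and the machine converges to that answer. By proposition 8.1, either answer can therefore be elicited.

Now suppose that some register is overwritten in no idle continuation. Construct a $(k-1)$-register machine on $D_{k-1}$ that simulates the given machine, restarted, on idle continuations. The content of the untouched register is built into its transition function. The $i$th report of an idle continuation is determined by $d_i$ and $i$. So whenever the given machine stores that report in one of its other registers, the simulator stores $d_i$ and notes $i$ in its state.

The simulator's state consists of the simulated state, the current time, and $k-1$ times of writing. Hence it has at most $\mu$ states. By the second paragraph, it succeeds above $d$, contrary to $L(k-1)$. ■

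**Proposition 12 (inductive step)** *$L(k-1)$ implies $L(k)$.*

**Proof of proposition 12.** Assume $L(k-1)$, and suppose that a $k$-register machine with at most $\mu$ states succeeds above $E^*=(d^*,t^*,u^*,\sigma^*)$. The plan is to advance the two signals of layer $k$ alternately, forcing the machine to forget between advances. Below, a tuple indexed by $i\le k$ lists the $k$ register contents followed by the current input. Let $O=Q\times\mathcal P(k)\times\Theta^+$, so that $|O|\le\mu$.

*Step 1: conceal the function.* For a record $u$ in the $y_k$ coordinate, let $\chi(u)$ be the function:

$$\big(q,(v_i,t_i)_{i\le k}\big)\ \mapsto\ \Phi\big(q,(\langle v_i,t_i,u\rangle)_{i\le k}\big),$$

where $v_i\in V$ and the $t_i$ are records in the $x_k$ coordinate. The domain has size at most $2^\kappa$, so $\chi$ takes at most $2^{2^\kappa}<\kappa'$ values. Proposition 7 provides records $u(b,p')$, for $b\in B$ and $p'\in\omega^{<\omega}$, with root $u^*$, such that $\chi(u(b,p'))$ does not depend on $b$.

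*Step 2: conceal the argument.* Let $\Pi$ be the set of functions from $Q\times(V\times\omega^{<\omega})^{k+1}$ to $O$. Then $|\Pi|\le2^\lambda$. For a record $t$ in the $x_k$ coordinate, define $\psi(t):B\to\Pi$ by letting $\psi(t)(b)$ be the function:

$$\big(q,(v_i,p'_i)_{i\le k}\big)\ \mapsto\ \Phi\big(q,(\langle v_i,t,u(b,p'_i)\rangle)_{i\le k}\big).$$

Then $\psi$ takes at most $(2^\lambda)^{|B|}=2^{|B|}<\kappa$ values. Proposition 7 provides records $t(a,p)$, for $a\in A$ and $p\in\omega^{<\omega}$, with root $t^*$, such that $\psi_p=\psi(t(a,p))$ does not depend on $a$.

Define the **profile** of $b\in B$ to be $(\psi_p(b):p\in\omega^{<\omega})$. There are at most $(2^\lambda)^{\aleph_0}=2^\lambda$ profiles.

*Step 3: construct scripts.* A **script** is a sequence of triples $(v,p,p')\in V\times\omega^{<\omega}\times\omega^{<\omega}$. Its **$(a,b)$-performance** is the corresponding sequence of reports:

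$$\langle v,t(a,p),u(b,p')\rangle.$$

Let $A^*$ be the set of $a\in A$ that extend $(\sigma^*)^\circ$. Then $|A^*|=2^\lambda$. For $a\in A^*$ and $b\in B$, construct a script $S(a,b)$ in finite **phases**, within each of which $p$ and $p'$ are constant.

Phase 0 opens with $((d^*,\sigma^*,0,0),(),())$, which is performed as $E^*$. Once a phase has opened, apply proposition 11 to the $(a,b)$-performance so far, and complete the phase with the triples of the resulting idle continuation.

If phase $h-1$ ends with $((d,\sigma,m,n),p,p')$, then phase $h$ opens with:

$$\begin{cases}
\big((d^+,\sigma^+,0,n),\ p*m,\ p'\big)&\text{if }h\text{ is odd};\\
\big((d^+,\sigma^+,m,0),\ p,\ p'*n\big)&\text{if }h\text{ is even}.
\end{cases}$$

Here $d^+$ results from appending 0 to every coordinate of $d$, and $\sigma^+=\sigma*a(|\sigma^\circ|)$ results from appending the next digit of $a$.

By proposition 7.1, the $(a,b')$-performance is nondecreasing for every $b'\in B$. In particular, proposition 11 applies in each phase. So on the $(a,b)$-performance, the machine overwrites every register and conjectures both answers during every phase.

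*Step 4: identify the limits.* The $D_{k-1}$ parts of $S(a,b)$ approach a point of $Y_{k-1}$. For each sequence coordinate becomes infinite, and in each signal coordinate the least letter, 0, occurs cofinally. Let $r(a,b)$ be the first coordinate of this point.

By proposition 7.2, the $(a,b')$-performance of $S(a,b)$ approaches a point of $Y_k$ with:

$$r=r(a,b),\qquad\operatorname{msg}(x_k)=z_k^\circ=a,\qquad\operatorname{msg}(y_k)=b'.$$

If $b'(a)=r(a,b)$, then layer $k$ is truthful, so that point is a world.

*Step 5: compare runs.* Suppose that $b'$ and $b$ have the same profile. Then $\Phi$ takes the same value, at each step, on the $(a,b)$- and $(a,b')$-performances of $S(a,b)$.

In phase 0 this holds because the inputs are identical. Consider a step in phase $h\ge1$, and assume agreement at all earlier steps. The two runs are in the same state $q$, and each register was last written at the same step in both. That step lies in phase $h-1$ or phase $h$, since every register was overwritten during phase $h-1$. So in both runs the register contents and the current input perform the same triples $(v_i,p_i,p'_i)_{i\le k}$, all drawn from those two phases.

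Case: $h$ is odd. Then the $p'_i$ have a common value $p'$. The two values of $\Phi$ result from applying $\chi(u(b,p'))$ and $\chi(u(b',p'))$ to $(q,(v_i,t(a,p_i))_{i\le k})$. They agree, by step 1.

Case: $h$ is even. Then the $p_i$ have a common value $p$. The two values of $\Phi$ result from applying $\psi_p(b)$ and $\psi_p(b')$ to $(q,(v_i,p'_i)_{i\le k})$. They agree, because the profiles do.

*Step 6: diagonalize.* For each profile $\pi$ that occurs, choose $b_\pi\in B$ with that profile. There are at most $|A^*|$ profiles, so one can also choose pairwise distinct $a_\pi\in A^*$. Since $B$ contains all functions from $A$ to $2^\omega$, there is $b'\in B$ such that, for each $\pi$:

$$b'(a_\pi)=r(a_\pi,b_\pi).$$

Let $\pi$ be the profile of $b'$, and consider the $(a_\pi,b')$-performance of $S(a_\pi,b_\pi)$. Its terms extend $E^*$, and by step 4 it approaches a world of $K_k$. By steps 3 and 5, the machine conjectures both answers infinitely often on it. So the machine does not succeed above $E^*$, which is a contradiction. ■

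### 4.5 The Hierarchy Theorem

**Theorem 1 (memory hierarchy)** *For each $k<\omega$ and each infinite cardinal $\mu$, there is a problem with two answers, on a first countable, zero-dimensional Hausdorff space, such that:*

1. *some machine with $k+1$ registers and one state solves it;*
2. *no machine with $k$ registers and at most $\mu$ states solves it, or even solves it from $e$ onward for some finite input sequence $e$.*

**Proof of theorem 1.** Take $\mathcal P_k$. Part 1 is proposition 9. Suppose that a machine as in part 2 solves $\mathcal P_k$ from $e$ onward. Choose a report $E^*$ with $[E^*]\subseteq c(e)$. Restart the machine after $e$, and let it read each report $E$ as the open set $[E]$. By proposition 8.2, the resulting machine on $D_k$ succeeds above $E^*$. But $L(k)$ holds, by propositions 10 and 12. ■

The states allowed in part 2 suffice to keep a clock, all previous conjectures, and the times at which the stored inputs arrived. The problem has to depend on $\mu$, since a machine with a state for each finite input sequence needs no registers.

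**Corollary 1 (no finite bound)** *For each infinite cardinal $\mu$, there is a solvable problem with two answers, on a first countable, zero-dimensional Hausdorff space, that no machine with finitely many registers and at most $\mu$ states solves.*

**Proof of corollary 1.** Ask whether $r$ is eventually zero on the topological sum of the spaces $K_k$. To solve the problem, wait until the input lies within one summand and then apply proposition 9. A $k$-register solution with at most $\mu$ states would restrict to one for $\mathcal P_k$. ■

## 5 Memory Budgets

A **budget** is a nondecreasing function $\beta:\omega\to\omega$. An $\omega$-register machine **obeys** $\beta$ if and only if, at each step $n$, it writes only to registers with index less than $\beta(n)$.

The next proof replaces the actual history with a virtual one, chosen by means of a well-ordering. Similar devices occur in Fulk's (1990) normal form for learners and in the work of Galvin and Telgársky (1986) on stationary strategies.

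**Proposition 13 (slow growth suffices)** *Let $\beta$ be an unbounded budget. Each solvable, presentable problem is solved by a machine that obeys $\beta$, whose state is just the current time, and that writes only finitely often on each stream.*

**Proof of proposition 13.** Let $M$ be a solution, and well-order the finite input sequences. The machine maintains a virtual history $e$, initially empty. Suppose that it receives $U$ at step $n$, with the first $i$ registers filled. It checks whether $i<\beta(n)$ and whether there is $e'\ge e$ such that:

$$U\subseteq c(e')\quad\text{and}\quad M(e')\ne M(e).$$

If both conditions hold, it takes the least such $e'$, replaces $e$ with $e'*U$, and stores $U$ in register $i$. In any case, it conjectures the value of $M$ on the resulting virtual history. That history can be recomputed from the stored sets, so only $n$ need be kept in the state.

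Fix a stream for $w$. If there were infinitely many writes, the union of the virtual histories would be a descending sequence of neighborhoods of $w$ containing a subsequence of the actual stream. It would therefore be a stream for $w$ on which $M$ changes its conjecture infinitely often. So there is a final virtual history $e$, and $w\in c(e)$.

Since $M$ is a solution, some $e'\ge e$ has $w\in c(e')$ and $M(e')=H_w$. At each sufficiently late step, the input is included in $c(e')$ and the budget permits a write. No write occurs, so $M(e)=M(e')=H_w$. ■

**Theorem 2 (budget characterization)** *Let $\beta$ be a budget and let $\mu$ be an infinite cardinal. The following are equivalent:*

1. *$\beta$ is unbounded;*
2. *each solvable, presentable problem is solved by a machine with countably many states that obeys $\beta$;*
3. *each solvable problem with two answers on a first countable, zero-dimensional Hausdorff space is solved by a machine with at most $\mu$ states that obeys $\beta$.*

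**Proof of theorem 2.** Proposition 13 yields (2) from (1), and (3) is a special case of (2). If $\beta$ is bounded by $k$, then a machine that obeys $\beta$ uses only $k$ registers, so (3) fails by theorem 1. ■

By proposition 2, the examples in theorem 1 cannot be metrizable or countably based. Those constructed here are also large: already $K_1$ has more than $\beth_\omega$ points. The double arrow shows that content-driven strategies can fail on a much smaller space, and the following is left open.

**Question 1** *For $\mu=\aleph_0$, can the spaces in theorem 1 be chosen to have at most continuum many points? Can they be chosen compact?*
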